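# When Selfishness Is Futile: Near-Optimal Nash Equilibria on Random Regular Networks in Light and Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner publishes routes that minimize congestion. Can the routes be chosen so that nobody gains by deviating? We study this question on a random $k$-regular network with $N$ nodes and $L$ links, carrying $\alpha L/\log N$ users with independent random origins and destinations. All links have the same latency, a nonconstant positive combination of nonnegative powers of the load. For every $k\ge3$ and every fixed density $\alpha$ that is small enough or large enough, we prove that with high probability there is an *exact* pure Nash equilibrium whose cost is $1+o(1)$ times the optimum. No tolls or hidden information are needed. At the same densities the costs of equilibria fill an interval, so the price of anarchy stays away from one while the price of stability tends to one. Intermediate densities cannot be included in general. For the standard quartic road latency with large capacity, there are densities at which every equilibrium exceeds the optimum by a constant factor.

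## I. Introduction

Coordinated routing is useful only if drivers follow it. Po, Yeung and Saad [1] asked what happens when they need not. Using the cavity method and simulations for users with a common destination [2], they found that a few selfish users can profit by leaving optimized routes, at the expense of everyone else. They also found that repeated re-routing can end in equilibria close to the optimum. This leaves a basic question open. Is the conflict between optimality and self-interest real, or can a planner remove it by choosing the right near-optimal solution?

In the worst case the conflict is real. With affine latencies, the worst equilibrium of an atomic congestion game can cost $5/2$ times the optimum, and the best $1+1/\sqrt3$ times the optimum [3,4]. On a fixed network the inefficiency vanishes in limits of the demand, for nonatomic users [5] and for growing numbers of atomic users [6]. In those limits all equilibria become efficient, so there is little for a planner to choose.

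On large sparse networks with arbitrary origins and destinations, the natural regime has order $N/\log N$ users and order one user per link. Optimal routing there has been studied by polymer and message-passing methods [7,8], and Frieze and Zhao [9] proved that this many pairs can be joined by edge-disjoint paths when the degree is large. We know of no earlier determination of the price of stability in this regime.

Here we show that, on random regular networks at fixed low or high density, the price of stability tends to one although the price of anarchy does not. Thus coordination has real value and can enforce itself. We give a spectral condition that is sufficient at a general density, and we show that the conclusion can fail at intermediate densities. We use independent destinations, as in [7], and not the common destination of [1].

The mechanism is as follows. A near-optimal routing is a rare arrangement of long paths that happens to join the right endpoints, and the planner can make nearly all users pay nearly the same. In the regimes we treat, almost every user then finds that every alternative route costs more by order $\log N$. The few exceptions can re-route without starting an avalanche.

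The polymer viewpoint comes from [7]. Planting, and the picture of isolated solutions, come from random constraint satisfaction [10,11]. Our second-moment bound uses the multiplicativity of norms of nonnegative tensors [12], much as matrix norms are used in [13].

Section II gives the model and the theorems. Section III reduces the problem to an eigenvalue inequality. Section IV treats light traffic, heavy traffic and the counterexample, and Sec. V concludes.

## II. Model

The network is a uniformly random $k$-regular graph with $k\ge3$ fixed, $N$ nodes and $L=kN/2$ links. There are $M=\lfloor\alpha L/\log N\rfloor$ users, whose origins and destinations are independent uniform nodes. A routing assigns to each user $\nu$ a simple path $P_\nu$, and $I_e$ is the number of paths using link $e$. The latency is a finite sum

$$\ell(n)=\sum_j a_jn^{d_j},\qquad a_j>0,\quad d_j\ge0,\quad d=\max_jd_j>0. \tag{1}$$

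With $\phi(n)=n\ell(n)$, the individual and social costs are

$$\mathcal C_\nu=\sum_{e\in P_\nu}\ell(I_e),\qquad \mathcal H=\sum_\nu\mathcal C_\nu=\sum_e\phi(I_e).$$

The choice $\ell(n)=n^{\gamma-1}$, $\gamma>1$, gives the costs of [1] up to normalization.

A routing is a *Nash equilibrium* if no user can strictly lower its cost by changing its path. The prices of stability and of anarchy are the costs of the best and of the worst equilibrium, divided by $\min\mathcal H$. We write whp for "with probability tending to one as $N\to\infty$".

**Theorem 1.** *Fix $k\ge3$ and a latency (1). There are $0<\alpha_0\le\alpha_1<\infty$ such that, for every $\alpha\in(0,\alpha_0)\cup(\alpha_1,\infty)$, there are constants $0<h_*<h^*$ with the following properties.*

1. *$\min\mathcal H/L\to h_*$ in probability.*
2. *For every $c\in[h_*,h^*]$ and $\varepsilon>0$, whp there is a Nash equilibrium with $|\mathcal H/L-c|<\varepsilon$. All but $\varepsilon M$ of its users pay $(c/\alpha\pm\varepsilon)\log N$.*

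*In particular, the price of stability tends to one, and the price of anarchy is whp bounded away from one.*

If the planner publishes the equilibrium with $c=h_*$, no user gains by re-routing, whatever the fraction of selfish users.

**Theorem 2.** *Fix $k\ge3$, and let $\ell(n)=1+0.15(n/n_0)^4$ be the Bureau of Public Roads latency [14]. For every sufficiently large $n_0$ there is an open interval of densities $\alpha$ at which the price of stability is whp bounded away from one.*

Below, $c$ and $C$ denote positive constants, and $|\cdot|$ is the $\ell^2$ norm. We use Friedman's theorem [15]: whp all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+o(1)$.

## III. Analytical Solution

### A. The variational problem

Put $p=1/(k-1)$ and $b=\log(k-1)$. For $\mathbf n=(n_1,\dots,n_k)$, take $n_a$ labelled strands in group $a$. Let $\mathrm{Pair}(\mathbf n)$ be the number of ways to pair all the strands with no pair inside a group. Define

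$$t(\mathbf n)=\frac{p^{\sum_a n_a/2}\,\mathrm{Pair}(\mathbf n)}{\sqrt{\prod_an_a!}},\qquad T(y_1,\dots,y_k)=\sum_{\mathbf n}t(\mathbf n)\prod_ay_a(n_a).$$

Let $N_{aa'}=N_{a'a}$, $a<a'$, be independent Poisson variables of mean $rp$, and let $n_a=\sum_{a'\ne a}N_{aa'}$. Counting pairings gives

$$T\big(\psi_1\sqrt{\mathrm{Poi}_r},\dots,\psi_k\sqrt{\mathrm{Poi}_r}\big)=\mathbb E\prod_a\psi_a(n_a). \tag{2}$$

Each $N_{aa'}$ enters two factors, so Finner's Hölder inequality [16] gives $|T(y_1,\dots,y_k)|\le\prod_a|y_a|$.

Let $(\mathsf ay)(n)=\sqrt{n+1}\,y(n+1)$. Choosing the partner of one strand gives

$$T(\mathsf a^\dagger y_1,y_2,\dots,y_k)=p\sum_{a\ge2}T(y_1,\dots,\mathsf ay_a,\dots,y_k). \tag{3}$$

For $\beta>0$ set

$$\omega(n)=e^{bn-\beta\phi(n)},\qquad F(x)=T(y,\dots,y)\ \text{ with }y=\sqrt\omega\,x,$$

$$Z=\max_{|x|=1}F(x),\qquad f=\frac2k\log Z.$$

Since $\omega$ decays superexponentially, the maximum is attained, and maximizing sequences have norm-convergent subsequences. Maximizers are taken nonnegative. They satisfy

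$$Zx(n)=\sqrt{\omega(n)}\;T(\delta_n,y,\dots,y). \tag{4}$$

A maximizer defines a load law and its averages:

$$\pi=x^2,\quad\rho=\mathbb E_\pi n,\quad h=\mathbb E_\pi\phi,\quad s=f+\beta h,\quad\pi^-(n)=\frac{(n+1)\pi(n+1)}\rho.$$

Here $h$ will be the cost per link and $s$ the entropy per link.

Call $\beta$ *regular* if the maximizer is unique and is not $\delta_0$; then $Z>1$. The function $f$ is convex. On an interval of regular values, $x$, $h$ and $s$ are continuous, $f'=-h$, and $ds=\beta\,dh\le0$.

We also use the problem *truncated at $K$*, in which $\omega(n)=0$ for $n>K$. For regular $\beta$, truncated maximizers and their values of $h$ and $s$ converge as $K\to\infty$, because (4) gives $\pi\le C\omega$.

Define a compact symmetric matrix with nonnegative entries, and two link prices, by

$$A_{nm}=\frac{k-1}Z\sqrt{\omega(n)\omega(m)}\;T(\delta_n,\delta_m,y,\dots,y),$$

$$g(n)=\beta[\phi(n+1)-\phi(n)],\qquad g_\lambda(n)=\lambda\ell(n+1).$$

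The price $g$ is what an extra user costs society, and $g_\lambda$ is what that user pays. The growth rate of selfish detours will be

$$\Theta(\lambda)=\big\|e^{-g_\lambda/2}Ae^{-g_\lambda/2}\big\|.$$

**Lemma 1.** *Let $x\ne\delta_0$ be a maximizer.*

1. *$Ax=(k-1)x$, and $A\le1$ on $x^\perp$.*
2. *The vector $v=e^{-g/2}\sqrt{\pi^-}$ satisfies $Av=e^gv$. In the truncated problem this holds for $n<K$.*
3. *In the untruncated problem, $x(n)>0$ for all $n$.*

*Proof.* Part 1 states the first- and second-order conditions for a maximum.

For part 2, Eqs. (3) and (4) give

$$T(\delta_n,\mathsf ay,y,\dots,y)=\sqrt{n+1}\,T(\delta_{n+1},y,\dots,y)=\frac{Z\sqrt{\rho\pi^-(n)}}{\sqrt{\omega(n+1)}}.$$

Now use $\sqrt\omega\,v=\mathsf ay\sqrt{p/\rho}$ and $\omega(n+1)=\omega(n)e^{b-g(n)}$.

For part 3, note that $t(\mathbf n)>0$ exactly when $\sum n_a$ is even and no entry exceeds the sum of the others. By (4), the support of $x$ therefore contains a whole parity class, and it is everything if it meets both classes. If it were a single class, then $v\perp x$ and $\langle v,Av\rangle>|v|^2$, contradicting part 1. ∎

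For regular $\beta$ and large $K$, a truncated maximizer is thus positive at $0$ and $1$. Using $\mathbf n=(n+1,n,1,0,\dots,0)$ in (4), it is positive on all of $\{0,\dots,K\}$.

**Lemma 2.** *We have $\Theta(\lambda)<1$ whenever $\mathbb E_{\pi^-}\Gamma>0$, where*

$$\Gamma=\big(1-e^{g-g_\lambda}\big)\frac{1-e^{-g}}{1-e^{-g_\lambda}}.$$

*Proof.* By Lemma 1, $R=1+(k-2)xx^{\mathsf T}-A$ is positive semidefinite. Put $X=e^g-1$ and $Y=e^{g_\lambda}-1$, and rescale $v$ so that $(k-2)\langle x,v\rangle=1$. Then $x=Rv+Xv$. By Cauchy–Schwarz, for any $w$,

$$(k-2)\langle x,w\rangle^2\le(k-2)\langle v,(R+X^2/Y)v\rangle\,\langle w,(R+Y)w\rangle=(1-\theta)\langle w,(R+Y)w\rangle.$$

Here $\theta=(k-2)\langle v,X(1-X/Y)v\rangle$ is a positive multiple of $\mathbb E_{\pi^-}\Gamma$. Hence

$$e^{g_\lambda}-A=R+Y-(k-2)xx^{\mathsf T}\ \ge\ \theta Y\ \ge\ c\,e^{g_\lambda}.\qquad∎$$

### B. Optimizing the social cost

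We work in the configuration model. Statements that hold whp there also hold whp for the simple graph.

#### 1. Counting routings

A *wiring* puts $I_e$ numbered strands on each link $e$. At each node it pairs some strand ends, never two from the same half-link. A node with an unpaired end is *open*. The weight of a wiring is $\prod_e1/I_e!$.

Following the strands gives a collection of non-backtracking walks. The wirings that give one collection have total weight at most one. The weight is exactly one if the collection consists of distinct walks with free ends.

Let $\tilde\pi$ be the empirical law of the loads, and $h(\tilde\pi)=\mathbb E_{\tilde\pi}\phi$. If loads are assigned to the half-links, the probability that only equal loads are matched is

$$\frac{\prod_n(2L\tilde\pi(n)-1)!!}{(2L-1)!!}=2^{O(|\mathrm{supp}\,\tilde\pi|)}\prod_{\text{half-links}}\sqrt{\tilde\pi(n)}. \tag{5}$$

So the expected weight of wirings with law $\tilde\pi$ and no open node is

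$$2^{O(|\mathrm{supp}\,\tilde\pi|)}\,e^{\beta Lh(\tilde\pi)}F(\sqrt{\tilde\pi})^N\,\mathsf P. \tag{6}$$

Here $\mathsf P$ is the probability that $N$ independent node types, drawn proportionally to $t(\mathbf n)\prod_a\sqrt{\omega(n_a)\tilde\pi(n_a)}$, have exactly the load law $\tilde\pi$.

An open node has at most $\prod_aC^{n_a}\sqrt{n_a!}$ partial pairings, so it contributes a bounded factor in place of $F$. Thus, if $h(\tilde\pi)=O(1)$ and $O(M)$ nodes may be open, the expected weight is at most

$$e^{\beta Lh(\tilde\pi)+o(N)}\max\{F(\sqrt{\tilde\pi}),1\}^N. \tag{7}$$

There are only $e^{o(N)}$ such laws $\tilde\pi$.

**Lemma 3.** *Fix $\beta$ and $C$. Whp every routing with $\mathcal H\le CN$ has a load law satisfying*

$$\alpha\le\beta\mathcal H/L+\tfrac2k\log\max\{F(\sqrt{\tilde\pi}),1\}+o(1)\le\beta\mathcal H/L+f+o(1).$$

*Proof.* Whp the users have distinct pairs of distinct endpoints. A given collection of $M$ paths joins these pairs with probability at most $2^MM!\,N^{-2M}=e^{-\alpha L+o(N)}$. Combine this with (7) and Markov's inequality. ∎

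#### 2. Planted routes

Fix a maximizer truncated at $K$ and positive on $\{0,\dots,K\}$. Until the end of Sec. III C 1, the symbols $Z,h,s,\Theta$ refer to it.

Prescribe $Nt(\mathbf n)\prod_ay(n_a)/Z+O(1)$ nodes of each type $\mathbf n$, with an even number of each nonzero type. Let $\mathcal Z(G)$ be the weight of the wirings of $G$ with these counts and no open node. By (5) and Stirling's formula,

$$\mathbb E\mathcal Z=N^{O(1)}e^{Ls},\qquad\text{and we claim}\qquad\mathbb E\mathcal Z^2\le N^{O(1)}(\mathbb E\mathcal Z)^2. \tag{8}$$

For the second bound, apply (6) to pairs of wirings. Let $X(n,m)\ge0$ be a unit vector and $\bar x(n)=|X(n,\cdot)|$. Banach's theorem [17] says that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. So summing over the second wiring bounds the two-wiring version of $F(X)$ by $ZF(\bar x)\le Z^2$. This proves (8).

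Put $\Lambda=\lceil\sqrt{\log N}\rceil$ and $m_0=M\Lambda$. The *planted model* has three stages.

1. Sample a graph and a wiring counted by $\mathcal Z$, proportionally to weight. Equivalently, assign node types and pairings uniformly, and match half-links of equal load uniformly.
2. Cut $m_0$ uniformly chosen links of load one. This creates $2m_0$ *ports*, joined in pairs by $m_0$ *segments*.
3. Order and orient the segments uniformly at random, and join them cyclically by new links. Divide the list into $M$ blocks of $\Lambda$ segments, and label the blocks uniformly at random. The blocks are walks $W_1,\dots,W_M$. Their $j$-th segments form *layer* $j$.

After stage 2, the deleted matching of the ports is conditionally uniform. Stage 3 conditions it to form a single cycle through the segments. This event has probability $(2m_0-2)!!/(2m_0-1)!!\ge1/(2\sqrt{m_0})$. Hence stage 3 multiplies probabilities by at most $2\sqrt{m_0}$.

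Let $c_\nu$ be the cost of $W_\nu$ under the planted loads, and put $\delta=1/(20b)$.

**Lemma 4.** *Suppose $s>\alpha$.*

(a) *Whp $\sum_\nu|c_\nu-(h/\alpha)\log N|=o(N)$. Whp, for all but $o(M)$ users, the links within distance $\delta\log N$ of $W_\nu$ form a tree.*

(b) *Given the graph, the Shannon entropy of the $2M$ labelled end nodes is $2M\log N-o(N)$.*

*Proof of (a).* Follow a strand in stages 1 and 2. At each step, the next link has load one and is cut with probability at least $c/\sqrt{\log N}$. Call a segment *short* if its length is at most $\log^{2/3}N$. The strand fails to lie in a short segment with probability at most $\exp(-c\log^{1/6}N)$. So whp all but $o(M)$ strands lie in short segments.

Now explore $\log^2N$ steps of a strand in both directions, together with their $\delta\log N$-neighbourhood. This reveals at most $N^{1/10}$ links, and closes a cycle with probability $O(N^{-4/5})$. After stage 3 the probability is $O(N^{-3/10})$. This gives the tree property.

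Given the layers, a user receives independent uniform segments from the different layers. A short segment costs $o(\log N)$, and the total cost is $Lh-o(N)$. Chebyshev's inequality completes (a).

*Proof of (b).* Let $\Omega$ record the cut graph, the layer of each port, and whether the port is an entry or an exit. Let $\zeta$ send each entry to the exit of its segment. Let $\tau=(\tau_1,\dots,\tau_{\Lambda-1})$, where $\tau_j$ joins the exits of layer $j$ to the entries of layer $j+1$. Given $\Omega$, the $\tau_j$ are independent uniform bijections, independent of $\zeta$. Let $Y(\zeta,\tau)$ be the induced bijection from first entries to last exits.

*Step 1: $\zeta$ carries enough information.* Order the entries and put

$$w_i=-\log\mathbb P\big(\zeta(i)\mid\Omega,\zeta(1),\dots,\zeta(i-1)\big),\qquad\bar w_i=\min(w_i,\log^{3/4}N),\qquad\bar w=\sum_i\bar w_i.$$

We claim that $\bar w\ge M\log N$ whp.

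Fix $s'\in(\alpha,s)$. For each $\Omega$, at most $e^{Ls'}$ maps $\zeta$ have conditional probability above $e^{-Ls'}$. Each graph is compatible with $e^{o(N)}$ values of $\Omega$. A short segment with a tree neighbourhood is determined by its ports. So, on the typical event in (a), the graph, $\Omega$ and $\zeta$ leave $e^{o(N)}$ possible collections of loops. A graph $G$ with a given collection has planted probability at most $2\sqrt{m_0}\,\mathbb P(G)/\mathbb E\mathcal Z$. By (8), it follows that $\sum w_i\ge Ls'$ whp.

An entry has at most $k^{\log^{2/3}N+2}$ possible exits through a short segment. Hence whp $w_i=\bar w_i$ for all but $o(M)$ entries. Also, whp every $w_i\le2\log N$. Truncation therefore loses $o(N)$, and the claim follows.

Give each user the sum of the $\bar w_i$ along its walk. Call $\tau$ *balanced* if the absolute deviations of these sums from $\bar w/M$ add up to at most $\bar w\log^{-1/20}N$. By Chebyshev's inequality, $\tau$ is balanced whp.

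*Step 2: different maps rarely give the same endpoints.* Fix $\Omega$, a map $\zeta$ with $\bar w\ge M\log N$, and another map $\zeta'$. Let $\Delta$ be the set of entries where they differ. We show that

$$\mathbb P_\tau\big(Y(\zeta,\tau)=Y(\zeta',\tau),\ \tau\text{ balanced}\big)\le N^{-M\bar w(\Delta)/\bar w}\,e^{o(N)}. \tag{9}$$

Identify users with first entries. Draw an arc $\nu\to\mu$ for each link of $\tau$ that lies on the $\zeta'$-trajectory of $\nu$ and on the $\zeta$-trajectory of $\mu$. This digraph is Eulerian, so its components are strongly connected. Suppose that the two bijections $Y$ agree and that there are $u$ components.

Choose a spanning in-tree in each component, and erase the link corresponding to each tree arc. The erased links can be recovered from the rest. Indeed, a leaf has an intact $\zeta$-trajectory, which identifies its destination. Its $\zeta'$-trajectory misses just one link, which is found by tracing from both ends. Restore that link and repeat. There are at least $(M/e)^{M(\Lambda-1)}$ choices of $\tau$, so the event has probability at most

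$$(2e)^{m_0}M^{-(M-u)}. \tag{10}$$

Call a component small if it has at most $\log N$ users. For $i\in\Delta$, the users whose $\zeta$-trajectories pass through the exits $\zeta(i)$ and $\zeta'(i)$ lie in the same component. These pairs of exits form a graph of maximum degree two. Suppose more than $10M$ elements of $\Delta$ belong to users in small components. Then we find $3M$ disjoint such pairs outside layer 1.

In the layers after the first, users are assigned to exits by independent uniform bijections. A union bound over partitions of the users and sets of pairs shows that this case has probability at most

$$M^M2^{m_0}(e^2\log N/M)^{3M}\le N^{-M}.$$

Otherwise, small components carry at most $10M\log^{3/4}N=o(\bar w)$ of the weight of $\Delta$. By balance, the other components contain at least $M\bar w(\Delta)/\bar w-o(M)$ users. So $M-u\ge M\bar w(\Delta)/\bar w-o(M)$, and (10) gives (9).

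*Step 3: conclusion.* Let $\zeta'$ be an independent copy of $\zeta$ given $\Omega$. For any set $U$ of entries,

$$\mathbb E\big[e^{w(U)}\,\mathbb P(\zeta'=\zeta\text{ on }U\mid\Omega,\zeta)\big]\le1.$$

To see this, fix $\zeta$ on $U$ and sum the conditional probabilities $e^{-w_i}$, $i\notin U$, in reverse order.

When $U$ is the complement of $\Delta$, the right side of (9) is at most $N^{-M}e^{w(U)+o(N)}$. Sum over the $2^{m_0}$ sets $U$ and apply Markov's inequality. Whp the realized $Y$ has probability at most $N^{-M}e^{o(N)}$ given $(\Omega,\tau)$. So its conditional entropy is at least $M\log N-o(N)$.

The links from the last layer to the first are uniform among $(M-1)!$ of the $M!$ bijections, so revealing them costs at most $\log M$. The random labels add $\log M!$. Passing from ports to nodes loses at most $2M\log k$. This proves (b). ∎

### C. Analysis of selfish re-routing

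#### 1. Cheap detours are rare

We must exclude cheap detours even when the users who take them vacate links for one another.

**Lemma 5.** *Suppose $\Theta(\lambda)<1$, and fix $c_1<1/\lambda$ and $C_1$. For every sufficiently small fixed $\eta>0$, put $m=\lceil\eta N/\log N\rceil$. Whp the planted loops admit no choice of the following objects.*

1. *A colouring of the strands as kept or vacated. It changes at most $2M$ times along the loops and has at most $C_1m\log N$ vacated strands.*
2. *Strand-disjoint pieces $W_\nu$ of the loops and non-backtracking walks $Q_\nu$ with the same end nodes, for $m$ indices $\nu$. Each $Q_\nu$ has a private link, which it traverses once and which no other of these $2m$ walks uses.*
3. *These satisfy the following bounds, where $n_e$ is the kept load and $j_e$ is the load of the $Q_\nu$:*
$$\sum_e\phi(j_e)\le C_1m\log N,\qquad\sum_ej_e\,\ell(n_e+1)\le c_1m\log N.$$

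*Proof.* Choose $\varepsilon>0$ with $\lambda c_1+2\varepsilon C_1<1$. We count wirings with three colours: kept, vacated and detour. A link has a state $(n,i,j)$, with $n+i\le K$, and strands are numbered separately in each colour. Colour changes and detour ends occur at $O(M)$ nodes, which we treat as open. The derivation of (7) applies with the tensor $t^{\otimes3}$ and with

$$\tilde\omega(n,i,j)=\exp\big[b(n+i+j)-\beta\phi(n+i)-\varepsilon i-\lambda j\ell(n+1)-\varepsilon\phi(j)\big].$$

Call the resulting functional $\tilde F$. Its multilinear form is bounded, again by Finner's inequality.

*The functional is at most $Z$.* Write the square root of the state law as $x^0+x'$, where $x^0$ is the part with $i=j=0$. Then $|x'|^2=O(\eta)$, and $x^0\to x$ as $\eta\to0$. The expansion of $\tilde F$ has no term linear in $x'$, because a coloured strand must continue on another half-link.

The quadratic term is block diagonal in $(i,j)$. At $x^0=x$, its blocks are $(kZ/2)D^{1/2}AD^{1/2}$, where $D$ is diagonal:

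$$D(n)=\exp\big[-\beta(\phi(n+i)-\phi(n))-\varepsilon i-\lambda j\ell(n+1)-\varepsilon\phi(j)\big],$$

with $D(n)=0$ for $n+i>K$.

If $i\ge1$, then $D\le e^{-\varepsilon-g}$. By Lemma 1, $e^{-g/2}Ae^{-g/2}$ has a positive eigenvector on $\{0,\dots,K-1\}$ with eigenvalue one, so its norm is one. If $j\ge1$, then $D\le e^{-g_\lambda}$. All entries are nonnegative, so every block $D^{1/2}AD^{1/2}$ has norm at most $\theta=\max(e^{-\varepsilon},\Theta(\lambda))<1$. For small $\eta$, therefore,

$$\tilde F\le Z(1-|x'|^2)^{k/2}+\frac{kZ}2\,\frac{1+\theta}2\,|x'|^2+O(|x'|^3)\le Z.$$

*Each private link saves a factor $N$.* Mark the $2m$ private half-links. At each detour end, mark the corresponding strand end of $W_\nu$. There are $e^{o(N)}$ possible markings.

Once the other half-links are matched, the private links are determined. Following $W_\nu$ identifies the two ends of $Q_\nu$, and tracing $Q_\nu$ from both ends identifies its missing link.

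Private links have at most $(K+1)^2$ possible states. Omitting them from the double factorials in (5) reduces the count by a factor of at least $m!/(K+1)^{2m}=N^me^{-o(N)}$.

The detours are distinct, so their numberings have total weight one. The expected weight of the planted wirings that admit the forbidden objects is thus at most

$$Z^Ne^{\beta Lh}\,N^{-m}\,N^{(\lambda c_1+2\varepsilon C_1)m}\,e^{o(N)}\le e^{Ls-cN}.$$

Divide by $\mathbb E\mathcal Z$ and multiply by $2\sqrt{m_0}$. ∎

#### 2. From planted routes to an exact equilibrium

We now return to the untruncated quantities.

**Proposition 6.** *Let $\beta$ be regular, $\alpha<s$ and $\varepsilon>0$.*

(a) *Whp some routing has $|\mathcal H/L-h|<\varepsilon$.*

(b) *Suppose also that $\Theta(\lambda)<1$ for some $\lambda$ with $\lambda h<\alpha$. Then whp such a routing can be chosen to be a Nash equilibrium in which all but $\varepsilon M$ users pay $(h/\alpha\pm\varepsilon)\log N$.*

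*Proof.* The hypotheses are strict inequalities, so we may replace $x$ by a maximizer truncated at a large $K$.

*The actual graph.* Call $G_0$ good if, in the planted model conditioned on $G_0$, the endpoint entropy is $2M\log N-o(N)$ and Lemma 4(a) holds whp. For (b), require also the conclusion of Lemma 5, with constants specified below.

The planted graph is good whp. By (8) and Cauchy–Schwarz, an unplanted graph is good with probability at least $N^{-C}$. A function of a random matching that changes by at most one under a switching is concentrated on the scale $\sqrt N$, with Gaussian tails [18, Theorem 2.19]. Apply this to the distance from the good graphs. Whp the actual graph $G$ differs from a good $G_0$ in $O(N^{2/3})$ links.

Sample planted walks on $G_0$. By Hölder's inequality, in any family of walks with total cost $O(N)$, only $o(M)$ members use the changed links.

*The actual endpoints.* Reveal the $2M$ planted endpoints in order. Their conditional relative entropies with respect to the uniform law have average $o(\log N)$. So there is $\theta\to0$, with $\theta\log N\to\infty$, for which on average only $o(1)$ of the conditional mass has density above $N^\theta$.

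Extend each endpoint by an independent simple random walk on $G$ of length $t_N=\lceil C\theta\log N\rceil=o(\log N)$. By the spectral gap, the new endpoints are on average conditionally $o(1)$-close to uniform in total variation. We can therefore couple them sequentially with the true independent endpoints, so that all but $o(M)$ agree whp.

These extensions are cheap. Let $\mathbf m$ count the starting points at each node, so that $\mathbf m\le k$, and let $P$ be the transition matrix of the walk. The spectral gap and Riesz–Thorin interpolation give

$$\sum_{i\le t_N}\|P^i\mathbf m\|_{d+1}\le C\,t_N\frac MN\,N^{1/(d+1)}+CM^{1/(d+1)}=o\big(N^{1/(d+1)}\big).$$

This controls the mean number of extensions using each link. That number is a sum of independent indicators, and the total length is $o(N)$. So the extensions have total cost $o(N)$ whp.

Call a user *ordinary* if its endpoints agree with the true ones, it has the tree property, and its planted walk and extensions avoid the changed links. All but $o(M)$ users are ordinary. Give each of them the path in its tree between its true endpoints. This path contains all but $2t_N$ links of $W_\nu$, and otherwise uses only extension links.

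For the remaining users, prepare in advance a backup route for every user. Take a random walk of length $C\log N$ conditioned on the endpoints, and erase its loops. These routes are independent, and each uses a given link with probability $O(\log N/N)$. Their loads thus have bounded moments of all orders. By Hölder's inequality, whp any $o(M)$ of them have total cost $o(N)$.

Call the resulting routing $\sigma^0$. Let $J_e$ be the load due to extensions and to the backup routes in use. Then $\sum\phi(J_e)=o(N)$. Since $\phi(K+j)\le C\phi(j)$ for $j\ge1$, Lemma 4(a) gives

$$\sum_\nu\big|\mathcal C_\nu(\sigma^0)-c_0\log N\big|=o(N),\qquad c_0=h/\alpha. \tag{11}$$

This proves (a).

*No avalanche.* Starting from $\sigma^0$, let users make improving moves one at a time. Each move lowers Rosenthal's potential [19],

$$\Phi=\sum_e\sum_{j\le I_e}\ell(j),$$

so the process ends in a Nash equilibrium. Let $S$ be the set of users whose current route differs from their route in $\sigma^0$. We show that $|S|$ never reaches $m_1=\lceil\eta_1N/\log N\rceil$, for any sufficiently small fixed $\eta_1$.

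Suppose that $|S|=m_1$. Let $I^-$ be the load of the users outside $S$, and $J^S$ the load of the current routes $P'_\nu$ of $S$. Since $\Phi$ has not increased, (11) gives

$$\sum_e\sum_{j=1}^{J^S_e}\ell(I^-_e+j)\le\sum_{\nu\in S}\mathcal C_\nu(\sigma^0)\le c_0m_1\log N+o(N). \tag{12}$$

In particular, $\sum\phi(J^S_e)\le Cm_1\log N$.

Choose $c_0<c_2<c_1<1/\lambda$. By (12), a fixed fraction of the users in $S$ satisfy

$$\sum_{e\in P'_\nu}\ell(I_e^-+1)\le c_2\log N.$$

All but $o(M)$ of these are ordinary and have a route $P'_\nu$ that avoids the changed links.

For each such user, join the ends of $P'_\nu$ to those of $W_\nu$ along the extensions, and cancel backtracking. This gives a detour $Q_\nu$ in $G_0$. The path $P'_\nu$ differs from the unique path in the user's tree, so it must leave that tree. Hence $Q_\nu$ has at least $(\delta/2)\log N$ links that it uses once and that are not on $W_\nu$.

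Keep the planted strands used by ordinary users outside $S$, and vacate all the others. At most $Cm_1\log N$ strands are vacated, and the kept load is at most $I^-$. Thus each $Q_\nu$ satisfies $\sum_{e\in Q_\nu}\ell(n_e+1)\le c_1\log N$. The detour loads satisfy $\sum\phi(j_e)\le Cm_1\log N$.

The last bound shows that, for a large constant $K'$, half of the detours have one of the links just found that is used by at most $K'$ detours. Choose such a link for each of them. Draw an arc from $\nu$ to every other user whose detour or planted walk uses the chosen link. Out-degrees are at most $K+K'$. So there is an independent set containing a fraction $1/(2K+2K'+1)$ of these users, and within it the chosen links are private.

We have found the objects of Lemma 5 with $m\ge c_3m_1$. The constants $c_3$ and $C_1$ do not depend on $\eta_1$. For small $\eta_1$ this contradicts the lemma, applied with $\eta=c_3\eta_1/2$ to a subfamily of the detours.

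The final equilibrium therefore has $|S|<m_1$, and the same potential bound gives $\sum\phi(J_e^S)=O(\eta_1N)$. It agrees with the planted walks except on $O(\eta_1N)$ links, and its loads are at most $K+J+J^S$. Consequently (11) holds for it with $O(\eta_1N)$ on the right. Taking $\eta_1$ small proves (b). ∎

## IV. Results

It remains to verify the inequality

$$\Theta(s/h)<1. \tag{13}$$

Informally, it says that a user's share of the optimal cost is below the price of the cheapest detour.

### A. Light traffic

**Lemma 7.** *Let $\beta_c=b/\ell(1)$. Every $\beta<\beta_c$ close enough to $\beta_c$ is regular and satisfies (13), and $s\to0$ as $\beta\uparrow\beta_c$.*

*Proof.* At $\beta_c$ we have $\omega(0)=\omega(1)=1$, and $\omega(n)<1$ for $n\ge2$. Since $F(x)\le|y|^k$ and $Z\ge1$, any maximizer is supported on $\{0,1\}$. By Lemma 1 it is $\delta_0$. So all maximizers tend to $\delta_0$ as $\beta\uparrow\beta_c$. For $\beta<\beta_c$, put $\mu=b-\beta\ell(1)>0$. Then $\delta_0$ is not a maximizer, because it would have $A_{11}=e^\mu>1$.

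Write $X=x/x(0)$ and $z=X(1)$, and put

$$u=e^{-\beta_c(\ell(2)-\ell(1))}\in(0,1),\qquad\vartheta=\frac{1-p}{1-pu^2}.$$

For $n\ge2$, the linearization of (4) at $\delta_0$ is the invertible diagonal map $1-p^{n-1}\omega(n)$. The implicit function theorem makes $X(2),X(3),\dots$ analytic in $(z,\beta)$. Omitting zero entries of $\mathbf n$, we have

$$t(1,1)=p,\qquad t(2,2)=p^2,\qquad t(2,1,1)=\sqrt2\,p^2,\qquad t(1,1,1,1)=3p^2.$$

The equations for $n\ge2$ give $X(2)\sim u\vartheta z^2/\sqrt2$, and $X(n)=O(\sqrt{\omega(n)}\,z^3)$ for $n\ge3$.

The equation for $n=1$, divided by $z$, is even in $z$. It reads

$$e^\mu\Big[1+(1-p)\Big(u^2\vartheta+\frac{k-3}2\Big)z^2\Big]=1+\frac{k-2}2z^2+O(z^4+\mu z^2).$$

Hence $\mu\sim\vartheta(1-u^2)z^2$, and there is a unique small positive solution $z$. So $\beta$ is regular.

Now $h\sim\ell(1)z^2$. Integrating $f'=-h$ gives $f\sim\mu z^2/2$, so $s\to0$. For $\lambda=s/h=\beta+f/h$ we obtain $\Gamma(0)\sim\mu/2$. We also have

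$$\pi^-(1)\sim u^2\vartheta^2z^2,\qquad e^{-g(1)}\to pu^2,\qquad e^{-g_\lambda(1)}\to pu.$$

The terms with $n\ge2$ contribute $O(z^4)$ to $\mathbb E_{\pi^-}\Gamma$, since $\omega(n+1)e^{g(n)}=e^b\omega(n)$. Therefore

$$\mathbb E_{\pi^-}\Gamma=\vartheta(1-u)z^2\Big[\frac{1+u}2-\frac{u(1-p)}{1-pu}+o(1)\Big].$$

The first fraction exceeds $u$ and the second is below $u$. Lemma 2 applies. ∎

### B. Heavy traffic

We allow the latency to vary, as this is needed for Theorem 2.

**Lemma 8.** *Consider a sequence of pairs $(\ell,\beta)$ with bounded exponents $d$. Define $r$ by $\beta\phi'(r)=b$. Suppose that $r\to\infty$ and $\beta r\phi''(r)\to\kappa\in(0,\infty)$. Then $\beta$ is eventually regular, and $\rho/r\to1$. There are constants $V(\kappa)$ and $f_\infty(\kappa)>-\kappa/2$ such that*

$$\frac{\mathrm{Var}_\pi n}r\to V,\qquad s-b\rho\to f_\infty+\frac{\kappa V}2,\qquad\rho\,(b-\mathbb E_{\pi^-}g)\to\frac{\kappa(1-V)}2. \tag{14}$$

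*As $\kappa\to0$, we have $1-V\sim\kappa(1+p)/(1-p)$ and $-f_\infty-\kappa V/2\sim\kappa(1-V)/4$.*

*Proof. Tails.* Put $U=(n-r)/\sqrt r$ and $q=\log(\omega(r)/\omega(n))\ge0$. The form (1) gives $|\phi'''(z)|\le C\phi''(z)/z$. Consequently:

- $q=\kappa U^2/2+o(1)$ for bounded $U$;
- $q\ge c\min(U^2,\sqrt r|U|)$ everywhere;
- $g\le C+Cq/r$ everywhere;
- $g=b+(\kappa+o(1))U/\sqrt r+O((1+U^2)/r)$ for $|U|\le\log^2r$.

The trial vector $\sqrt{\mathrm{Poi}_r}$ in (2) gives $Z\ge c\,\omega(r)^{k/2}$. Equation (4) gives

$$Z^2\sum_n\frac{\pi(n)}{\omega(n)}\le|y|^{2(k-1)}\le\omega(r)^{k-1}.$$

So $\mathbb E_\pi e^q\le C$. Thus $U$ has uniformly exponential tails under $\pi$ and $\pi^-$, and $\rho=r+O(\sqrt r)$. The range $|U|>\log^2r$ contributes less than any power of $1/r$ to the averages below.

*An exact identity.* Put $x^-=\sqrt{\pi^-}$ and $\hat g=(g-b)/2$. Evaluating $\langle x,Av\rangle$ in two ways, by Lemma 1, gives

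$$\sum_nx\,x^-\sinh\hat g=0. \tag{15}$$

The inequality $\langle v,Rv\rangle\ge0$ from the proof of Lemma 2 then becomes

$$\mathbb E_{\pi^-}(1-e^{-g})\le(1-p)\Big(\sum_nx\,x^-\cosh\hat g\Big)^2.$$

Let $\chi=|x-x^-|$. By (15), $\mathbb E_{\pi^-}\sinh\hat g=O(\chi/\sqrt r)$. So the left side is $1-p+O(\chi/\sqrt r+1/r)$. The right side is $(1-p)(1-\chi^2/2+O(1/r))^2$. It follows that $\chi=O(r^{-1/2})$.

Using (15) once more,

$$(\mathbb E_\pi+\mathbb E_{\pi^-})\sinh\hat g=\sum_n(x-x^-)^2\sinh\hat g=o(1/r),$$

and hence

$$\mathbb E_\pi g+\mathbb E_{\pi^-}g=2b+o(1/r). \tag{16}$$

*The Gaussian limit.* Expand vectors in the orthonormal basis $c_j\sqrt{\mathrm{Poi}_r}$, where the $c_j$ are the Charlier polynomials. In the notation of (2),

$$\mathbb E\prod_a(1+z_a)^{n_a}e^{-rz_a}=\exp\Big(rp\sum_{a<a'}z_az_{a'}\Big).$$

So $T$ has the same coefficients $t(\mathbf j)$ in this basis. These are also the Hermite coefficients of $\mathbb E\prod_a\psi_a(U_a)$, where the $U_a$ are standard Gaussians with pairwise correlation $p$.

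In the Charlier basis, $\mathsf a-\sqrt r$ is the lowering operator. The coefficients $x_j$ of a maximizer therefore satisfy

$$\sum_jj\,x_j^2=\big|\sqrt\rho\,x^--\sqrt r\,x\big|^2=O(1),$$

which makes them precompact in $\ell^2$. By the central limit theorem with moments, multiplication by $e^{-q/2}$ in this basis converges strongly to multiplication by $e^{-\kappa U^2/4}$ in the Hermite basis.

Thus $f-\log\omega(r)\to f_\infty$, and maximizers converge along subsequences to maximizers of

$$e^{kf_\infty/2}=\max_{\mathbb E\psi(U)^2=1}\ \mathbb E\prod_a\psi(U_a)e^{-\kappa U_a^2/4}. \tag{17}$$

Taking $\psi=1$ and using the strict form of Jensen's inequality gives $f_\infty>-\kappa/2$.

Write $U_a=\sqrt p\,U_0+\sqrt{1-p}\,U'_a$ with independent standard Gaussians. Up to a constant, (17) is the $k$-th power of the $L^2(\mathbb R)\to L^k(\mathbb R)$ norm of the kernel

$$\exp\Big[-\frac{U_0^2}{2k}-\frac{(U-\sqrt p\,U_0)^2}{2(1-p)}+\frac{(1-\kappa)U^2}4\Big].$$

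The exponent is negative definite for $\kappa>0$. By Lieb's theorem [20], a real centred Gaussian kernel with negative definite exponent, acting between Lebesgue spaces with exponents in $(1,\infty)$, has a unique maximizer up to scalars, and it is a centred Gaussian. So all our maximizers have the same limit, and $U$ converges under $\pi$ to a centred Gaussian of some variance $V$.

*Uniqueness.* Tilting the law of $(U_a)$ by the integrand of (17) gives a Gaussian law whose covariance has eigenvalues

$$\frac2{1+2\theta}\ \text{ (once)},\qquad\frac{1-p}{1+(1-p)\theta}\ \text{ ($k-1$ times)},\qquad\theta=\frac{1/V-1+\kappa}2. \tag{18}$$

By stationarity, their mean is $V$. Let $\varrho$ be the pairwise correlation of this law. The limit $A_\infty$ of $A$ is $k-1$ times the Markov operator from $U_1$ to $U_2$, so its eigenvalues are $(k-1)\varrho^j$.

If $\theta=0$, then $V=1$ and $\kappa=0$, which is excluded. If $\theta<0$, then $\varrho>p$, violating the second-order condition. So $\theta>0$ and $0<\varrho<p$. In particular, $1$ is not in the spectrum of $A_\infty$.

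Moreover, $A\to A_\infty$ in norm. Indeed, $T(\cdot,\cdot,y,\dots,y)$ is compact: for finitely supported $y$ it is banded with entries tending to zero, and the general case is a norm limit. Strong convergence of the multipliers then suffices.

If $x\ne x'$ were two maximizers, subtracting their equations (4) would give $(A-1)(x-x')=O(|x-x'|^2)$. This is impossible for large $r$. So $\beta$ is eventually regular.

*The limits.* We have $s=b\rho+f-\log\omega(r)+\mathbb E_\pi q$, which gives the second limit in (14). For $u(n)=g(n)$, and also for $u(n)=\ell(n+1)$,

$$\mathbb E_\pi u-\mathbb E_{\pi^-}u=\mathbb E_\pi\frac{n\,[u(n)-u(n-1)]}\rho-\frac{\mathrm{Cov}_\pi(n,u)}\rho=u'(r)\,(1-V+o(1)). \tag{19}$$

Together with (16), this gives the third limit.

Finally, Jensen's inequality in (18) gives $1/V\le1+(1+p)\theta$, so $\theta\le\kappa/(1-p)$. Expanding (18) then yields $1-V\sim\kappa(1+p)/(1-p)$. The last assertion follows by integrating $f_\infty'=-V/2$ from $f_\infty(0)=0$. ∎

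**Lemma 9.** *For a fixed latency (1), every sufficiently small $\beta$ is regular and satisfies (13), and $s\to\infty$ as $\beta\to0$.*

*Proof.* Lemma 8 applies with $\kappa=bd$, and $s\sim br$. For $\lambda=s/h$ we have $\mathbb E_{\pi^-}g_\lambda=\lambda h/\rho=s/\rho$. By (14),

$$\rho\,\mathbb E_{\pi^-}(g_\lambda-g)\to f_\infty+\kappa/2>0.$$

Since $\lambda\ell(r)\to b$, the slope of $g_\lambda$ near $r$ is $(bd+o(1))/r$, the same as that of $g$. Therefore $\mathbb E_{\pi^-}(g_\lambda-g)^2=o(1/r)$.

For $|U|\le\log^2r$ we have $\Gamma=g_\lambda-g+O((g_\lambda-g)^2)$. Elsewhere $|\Gamma|\le1+Cr^de^g$, which contributes negligibly. So $\mathbb E_{\pi^-}\Gamma>0$, and Lemma 2 applies. ∎

### C. The best and the worst equilibria

*Proof of Theorem 1.* By Lemmas 7 and 9, the values of $s$ on the two intervals of $\beta$ cover all small and all large $\alpha$. Fix such an $\alpha$, and let $\beta$ be the least point of the relevant interval with $s(\beta)=\alpha$. Put $h_*=h(\beta)$. Lemma 3 gives $\min\mathcal H/L\ge h_*-o(1)$ whp.

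By (13) and continuity, there is $\lambda<\alpha/h_*$ with $\Theta(\lambda)<1$. For every $\beta'$ slightly below $\beta$, we still have $\Theta(\lambda)<1$, and

$$\lambda h(\beta')<\alpha<s(\beta').$$

Proposition 6(b) gives equilibria of cost per link arbitrarily close to $h(\beta')$. These values exceed $h_*$ and decrease continuously to it as $\beta'\uparrow\beta$. They therefore fill an interval $(h_*,h^*]$, and both assertions follow. ∎

### D. Failure for the quartic road latency

We first show that users can be spread almost evenly over near-shortest paths.

**Lemma 10.** *Whp each user can be given a distribution over its paths so that the expected loads $\bar J_e$ satisfy $\sum_e(\bar J_e-\alpha/b)_+^5=o(N)$.*

*Proof.* Fix $\varepsilon>0$ and put $t_*=\lceil(1+\varepsilon)\log N/b\rceil$. Let $P_i$ be the $i$-step kernel on nodes of the non-backtracking random walk. Friedman's theorem and the Chebyshev polynomial formula for $P_i$ [21] give, for $i\le t_*$ and every node $w$,

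$$|P_i(w,\cdot)-1/N|^2\le N^{o(1)}p^i.$$

So all but a fraction $o(1)$ of the pairs $(O,D)$ have $P_{t_*}(O,D)\ge(1-\varepsilon)/N$. For those pairs, use the walk conditioned on its endpoints and erase its loops. For the others, use the backup routes from Proposition 6, whose mean load is $o(1)$.

Let $q_i(e)$ be the probability that step $i$ of the conditioned walk uses $e=ww'$, set to zero for the exceptional pairs. Averaging over $(O,D)$ gives

$$\mathbb Eq_i(e)\le\frac1{(1-\varepsilon)L}.$$

Also, $q_i(e)$ is at most $CN\,P_{i-1}(O,w)P_{t_*-i}(w',D)$, summed over the two orientations of $e$. Hence $\mathbb Eq_i(e)^2\le N^{-1-\varepsilon/2}$ for $\varepsilon t_*\le i\le(1-\varepsilon)t_*$.

Users are independent. So these middle steps produce a load with mean at most $(1+O(\varepsilon))\alpha/b$ and variance $o(1)$. The other steps have mean load $O(\varepsilon)$. Thus $\mathbb E(\bar J_e-\alpha/b)_+=O(\varepsilon)$.

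Finally, $\bar J_e$ is a sum of independent terms in $[0,1]$ with bounded total mean, so all its moments are bounded. Interpolate, and let $\varepsilon\to0$ slowly. ∎

*Proof of Theorem 2.* Fix a small $z>0$. Choose $\beta$ so that $0.15(r/n_0)^4=z$, and let $n_0\to\infty$. Then

$$\kappa=\frac{20bz}{1+5z},\qquad\kappa':=\frac{br\ell'(r)}{\ell(r)}=\frac{4bz}{1+z}.$$

Since $h=\rho\,\mathbb E_{\pi^-}\ell(n+1)$, Eqs. (14) and (19) give

$$\frac{s\,\mathbb E_\pi\ell(n+1)}{b\,h}=1+\frac{\kappa'(1-V)+f_\infty+\kappa V/2+o(1)}{br}.$$

As $z\to0$, Lemma 8 shows that the limiting numerator is asymptotic to $\kappa(1-V)(\tfrac15-\tfrac14)$, which is negative. So for a small fixed $z$ and all large $n_0$, the value $\beta$ is regular and

$$(s/b)\,\mathbb E_\pi\ell(n+1)<h. \tag{20}$$

Take $\varepsilon$ small and $\alpha\in(s-\varepsilon,s)$. Proposition 6(a) gives $\min\mathcal H/L\le h+o(1)$ whp.

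Suppose that an equilibrium has $\mathcal H/L\le h+\varepsilon$, and let $\tilde\pi$ be its load law. By Lemma 3,

$$\mathcal H/L\ge h-O(\varepsilon),\qquad F(\sqrt{\tilde\pi})\ge Z-O(\varepsilon).$$

By uniqueness of the maximizer, $\tilde\pi$ is close to $\pi$. Since $h(\tilde\pi)$ is bounded, $\mathbb E_{\tilde\pi}\ell(n+1)$ is also close to $\mathbb E_\pi\ell(n+1)$.

No user gains by switching to a random path from Lemma 10. Summing over users and using Hölder's inequality gives

$$\mathcal H\le\sum_e\bar J_e\,\ell(I_e+1)\le L\,(\alpha/b)\,\mathbb E_{\tilde\pi}\ell(n+1)+o(N).$$

For small $\varepsilon$ this contradicts (20). So whp every equilibrium costs more than $(h+\varepsilon)L$. ∎

## V. Conclusion

On random regular networks with independent random endpoints, in light or heavy traffic, a planner can publish asymptotically optimal routes that no user gains by leaving. This holds for every latency of the form (1), including the costs $\sum_eI_e^\gamma$ with $\gamma>1$. The planner still matters, because other equilibria are worse by a constant factor. For the quartic road latency with large capacity, there are intermediate densities at which no equilibrium is asymptotically optimal.

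Two questions remain open. First, the thresholds $\alpha_0$ and $\alpha_1$ are not explicit, and we have not decided whether an exceptional interval exists for the quadratic cost emphasized in [1]. To rule it out, it would suffice to prove regularity and (13) for every $\beta<\beta_c$. Second, our proof shows that the equilibria exist but gives no efficient algorithm for finding them.
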